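# A Critical Dimension for the Gini Correlation in Deep Networks with Applications to the K-sample Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sang and Dang showed that the studentized Gini covariance has a normal null limit in high dimension, and they suggested computing it with a neural tangent kernel. We ask whether the depth of the network can replace the dimension of the data. For infinitely wide networks at critical initialization, the answer depends on a critical dimension $m_*$, equal to 2 for ReLU and 4 for smooth activations. Let the data have intrinsic dimension $m$, and let the depth $L$ vary with the sample size $n$. The null limit is standard normal if and only if $L\to\infty$ and either $m=m_*$, or $m<m_*$ and $L=o(n^{m_*/m})$. The same dimension governs power on spheres. Below $m_*$, a suitable depth attains the minimax separation rate over a Sobolev ball. At $m_*$, the infinitely deep test attains that rate for every smoothness at once, up to a logarithm. Above $m_*$, no depth attains it, and we determine the best rate that depth can give.

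## 1. Introduction

The categorical Gini covariance of Dang *et al.* [4] measures dependence between a random vector $X$ and a label $Y$. Let $P(Y=k)=p_k>0$ for $k=1,\dots,K$, with $K\ge2$. Write $F$ for the law of $X$ and $F_k$ for its law given $Y=k$. For a positive definite kernel $\kappa$, Zhang *et al.* [26] defined

$$\mathrm{gCov}(X,Y;d_\kappa)=\iint d_\kappa\,dF\,dF-\sum_{k=1}^Kp_k\iint d_\kappa\,dF_k\,dF_k,\tag{1.1}$$

where $d_\kappa^2(x,y)=\kappa(x,x)+\kappa(y,y)-2\kappa(x,y)$. Dividing by the first term gives the Gini correlation, gCor.

For a fixed kernel and distribution, the null limit of the sample covariance is a weighted sum of centered chi-squared variables. Sang and Dang [20] proved that, for the Euclidean distance and under moment conditions, the limit becomes normal when the dimension diverges. Gao *et al.* [7] had obtained such a result for distance correlation. The last section of [20] proposes using the neural tangent kernel (NTK) of [13] in (1.1). This raises a question: if the data stay fixed and the network grows deeper, does the statistic again become normal?

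Two-sample tests with the NTK of a fixed architecture were studied in [3, 15]. Known results on depth suggest that it has little to offer. The eigenvalues of the ReLU NTK decay at the same polynomial rate at every fixed depth [2], and the normalized kernel tends to a constant off the diagonal as depth grows [10, 25]. Studentization removes that constant, however, so the test is decided by the next term.

For piecewise linear activations, Terjék and González-Sánchez [24] approximated deep NTK entries by inverse cosine distances. This is the closest precursor of our Lemma 5.1. Liang and Tran-Bach [18] related compositional kernels to branching processes, and our limiting kernel is the stationary generating function of a critical branching process; see Slack [22]. A Gini covariance with a different singular kernel, the logarithm, was studied by Henze and Jiménez-Gamero [11].

A shrinking bandwidth is known to give normal limits [9, 14] and minimax tests [17] in every fixed dimension. Depth behaves differently, because it narrows the peak of the kernel but leaves a polynomial tail. To our knowledge, neither the null law nor the power of these tests has been determined for diverging depth. Our first objective is to characterize asymptotic normality, and our second is to find the separation rates. We obtain

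- a nontrivial test at infinite depth, although the Gini correlation itself tends to zero;
- a necessary and sufficient condition on dimension, depth and sample size for a normal null limit;
- separation rates that change at the same critical dimension.

The letters $c$ and $C$ stand for positive constants that do not depend on $n$ or $L$. We write $a\asymp b$ if $c\le a/b\le C$, and $a\sim b$ if $a/b\to1$.

Section 2 states the results, Section 3 gives examples, and Section 4 lists remaining questions. The Appendix contains the proofs.

## 2. Inference of Gini covariance and correlation in deep networks

### 2.1 Neural kernels

The data lie on the unit sphere of $\mathbb R^p$, and kernels are functions of $\rho=\langle x,y\rangle$. An infinitely wide layer with activation $\phi$ and bias variance $\sigma_b^2$ sends $\rho$ to

$$f(\rho)=\sigma_b^2+\mathbb E\,\phi(Z)\phi(Z')=\sum_{j\ge0}a_j\rho^j,\qquad a_j\ge0,$$

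where $Z,Z'$ are standard normal with correlation $\rho$ [5]. Let $f_L$ be the $L$-th iterate of $f$. The NTK of depth $L$ is given by [13]

$$\Theta_0(\rho)=\rho,\qquad \Theta_{L+1}(\rho)=f_{L+1}(\rho)+f'(f_L(\rho))\,\Theta_L(\rho).\tag{2.1}$$

All our results hold for both $\kappa=\Theta_L$ and $\kappa=f_L$. The second choice gives the ordinary Gini covariance of the hidden representation. We assume the following throughout.

**C1.** $f(1)=f'(1)=1$, $f$ is not even, and $1-f'(1-t)\sim c_0t^\beta$ as $t\downarrow0$, for some $c_0>0$ and $0<\beta\le1$.

**C2.** For some real $m>0$ and all $0<r\le1$,

$$\sup_xP(\|X-x\|\le r)\le Cr^m,\qquad P(\|X_1-X_2\|\le r)\ge cr^m,$$

where $X_1,X_2$ are independent copies of $X$.

The *critical dimension* is $m_*=4\beta$.

**Remark 2.1.** The equalities in C1 describe critical initialization, also called the edge of chaos. ReLU has $\beta=1/2$, and $0<f''(1)<\infty$ gives $\beta=1$.

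Condition C2 holds for every bounded density on a compact smooth $m$-dimensional submanifold. For the lower bound, partition the manifold into $O(r^{-m})$ cells of diameter at most $r$ and apply the Cauchy–Schwarz inequality.

### 2.2 U-estimators and the infinite-depth limit

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $n_k$ observations in class $k$ and $\hat p_k=n_k/n$. Let $U_n$ and $U_{n_k}$ be the averages of $d_\kappa$ over all pairs and over pairs in class $k$.

The U-centered version of a symmetric array $(a_{ij})_{i\ne j}$ is

$$A_{ij}=a_{ij}-\frac{a_{i\cdot}+a_{j\cdot}}{n-2}+\frac{a_{\cdot\cdot}}{(n-1)(n-2)},\tag{2.2}$$

where dots denote sums. Put $\|A\|^2=\sum_{i\ne j}A_{ij}^2$. With $a_{ij}=d_\kappa(X_i,X_j)$, the statistic of [20] is

$$T_{n,L}=\frac{U_n-\sum_k\hat p_kU_{n_k}}{\hat\sigma_0},\qquad
\hat\sigma_0^2=\Big(\sum_k\hat p_k^2\binom{n_k}2^{-1}-\binom n2^{-1}\Big)\frac{\|A\|^2}{n(n-3)}.\tag{2.3}$$

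We set it to zero when it is undefined. Studentizing the sample Gini correlation gives the same statistic.

Put $q_l=f_l(0)$ and

$$\psi(\rho)=\lim_{l\to\infty}\frac{f_l(\rho)-q_l}{q_{l+1}-q_l},\qquad -1\le\rho<1.\tag{2.4}$$

Define $T_{n,\infty}$ by using $-\psi(\langle X_i,X_j\rangle)$ in place of the distances.

**Theorem 2.1.** *The limit (2.4) exists, and $\psi(\rho)\asymp(1-\rho)^{-\beta}$ near $1$. For every sample of distinct points at which the denominator of $T_{n,\infty}$ is positive, $T_{n,L}\to T_{n,\infty}$ as $L\to\infty$. If $m>m_*/2$, then*

$$L\,\mathrm{gCor}(X,Y;d_\kappa)\to c_\kappa\sum_kp_k\iint\psi(\langle x,y\rangle)\,d(F_k-F)(x)\,d(F_k-F)(y),$$

*where $c_\kappa=\beta/(2+2\beta)$ for $\Theta_L$ and $c_\kappa=1/(2\beta)$ for $f_L$. This limit is zero if and only if $X$ and $Y$ are independent.*

### 2.3 Asymptotic normality

From now on $L=L_n$ is any sequence in $\{1,2,\dots,\infty\}$. The statement $L\to\infty$ includes $L\equiv\infty$.

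**Theorem 2.2.** *Let $F$ be fixed, and let $X$ and $Y$ be independent. Then $T_{n,L}\xrightarrow{d}\mathcal N(0,1)$ if and only if one of the following holds:*

1. *$m<m_*$, $L\to\infty$ and $L=o(n^{m_*/m})$;*
2. *$m=m_*$ and $L\to\infty$.*

*If $m>m_*$ and $L\to\infty$, then*

$$T_{n,L}\xrightarrow{d}\frac{\sum_i\lambda_i\{\chi^2_{K-1,i}-(K-1)\}}{\{2(K-1)\sum_i\lambda_i^2\}^{1/2}}.\tag{2.5}$$

*Here the chi-squared variables are independent, and the $\lambda_i$ are the eigenvalues of the double centered kernel $\psi$ on $L^2(F)$.*

After an affine change, the distance behaves like $\min(\|x-y\|^{-2\beta},L)$. The second moment of this kernel stays bounded exactly when $m>m_*$. Otherwise close pairs dominate the variance, and normality holds as long as the number of contributing pairs diverges.

**Remark 2.2.** For $m<m_*$, the fourth-moment condition of [20] would require $L=o(n^{m_*/(2m)})$, the square root of the true range. For $m=m_*$ and $L=\infty$, the kernel has infinite variance and the limit is still normal.

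### 2.4 Deep K-sample test

We reject $F_1=\dots=F_K$ for large values of $T_{n,L}$. A normal critical value is asymptotically exact in the two cases of Theorem 2.2.

**Theorem 2.3.** *If $m>m_*/2$ and $L\to\infty$ at any speed, then $T_{n,L}\to\infty$ in probability under every fixed alternative.*

For separation rates, take $p=m+1$, and let $\omega$ be the uniform probability on the sphere $\mathbb S^m$. For $g\in L^2(\omega)$, let $g^{(\nu)}$ be its spherical harmonic component of degree $\nu$, and put

$$\|g\|_{H^\tau}^2=\sum_\nu(1+\nu)^{2\tau}\|g^{(\nu)}\|_2^2.$$

Fix $\tau>0$, $M\ge1$ and the $p_k$. Let $\mathcal A_\tau(\varepsilon)$ consist of the laws for which $dF/d\omega\le M$ and the functions $g_k=d(F_k-F)/d\omega$ satisfy

$$\max_k\|g_k\|_{H^\tau}\le M,\qquad\sum_kp_k\|g_k\|_2^2\ge\varepsilon^2.$$

The test *detects at rate* $r_n$ if $T_{n,L}\to\infty$ in probability, uniformly over $\mathcal A_\tau(\varepsilon_n)$, whenever $\varepsilon_n/r_n\to\infty$. By the argument of Ingster [12], recalled in Section 5.5, no test improves on the rate $n^{-2\tau/(4\tau+m)}$.

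**Theorem 2.4.**

1. *If $m<m_*$ and $L\asymp n^{m_*/(4\tau+m)}$, the test detects at the minimax rate $r_n=n^{-2\tau/(4\tau+m)}$.*
2. *If $m=m_*$ and $n\le L\le\infty$, it detects at rate $r_n=(\sqrt{\log n}/n)^{2\tau/(4\tau+m)}$ for every $\tau>0$.*
3. *If $m>m_*$ and $n\le L\le\infty$, it detects at rate $r_n=n^{-2\tau/(4\tau+2m-m_*)}$.*

*No depth improves the rate in part 3. More precisely, let $\varepsilon_n=o(r_n)$ there, and let $L_n$ be arbitrary. There are laws in $\mathcal A_\tau(\varepsilon_n)$ with $F=\omega$ under which $T_{n,L}$ can be coupled to its null version $T^0_{n,L}$ so that $T_{n,L}-T^0_{n,L}\to0$ in probability.*

The normal calibration is valid in parts 1 and 2. The logarithmic loss in part 2 exceeds the iterated-logarithm loss obtained by maximizing over bandwidths [17]. In return, the test uses one kernel and a normal critical value.

## 3. Examples

**Example 1.** For $\phi(z)=\sqrt2\max(z,0)$ without bias, $f'(\rho)=1-\pi^{-1}\arccos\rho$, so $m_*=2$. For $\phi(z)=\sin z+\cos z$, we have $f(\rho)=e^{\rho-1}$, so $m_*=4$. Table 1 applies Theorem 2.2 to these activations.

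| $m$ | ReLU | Smooth activation |
|---|---|---|
| 1 | $1\ll L\ll n^2$ | $1\ll L\ll n^4$ |
| 2 | every $L\to\infty$ | $1\ll L\ll n^2$ |
| 3 | none | $1\ll L\ll n^{4/3}$ |
| 4 | none | every $L\to\infty$ |
| $\ge5$ | none | none |

*Table 1. Depths that give a standard normal null limit.*

**Example 2.** The map $f(\rho)=1/(2-\rho)$ has $\beta=1$ and can be iterated explicitly. With $u=1/(1-\rho)$,

$$f_L(\rho)=1-\frac1{u+L},\qquad\Theta_L(\rho)=\frac{(u+L)^3-(u+L)-u(u-1)(u-2)}{3(u+L)^2}.$$

Hence $\psi=u-1=2\|x-y\|^{-2}-1$ and $\Theta_L(\rho)-\Theta_L(0)\to\psi(\rho)/3$. The infinitely deep test is the Gini test with the kernel $-\|x-y\|^{-2}$ in place of the distance.

## 4. Conclusions and future work

Depth can replace dimension in the central limit theorem of [20] exactly when the intrinsic dimension is at most $4\beta$. Below that dimension, depth acts as a smoothing parameter. At that dimension it needs no tuning. Above it, neither normality nor the minimax rate can be reached.

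Three questions remain open.

- How wide must a finite network be for these results to persist?
- What replaces $m_*$ away from critical initialization?
- What is the criterion for normality when the local dimension of $F$ varies?

## 5. Appendix

Put $\alpha=m/(2\beta)$ and $\gamma=1+1/\beta$. Thus $m_*/m=2/\alpha$. For the two kernels, respectively, define

$$H_L(\rho)=(1+\gamma)\{\Theta_L(\rho)-\Theta_L(0)\},\qquad H_L(\rho)=\frac{f_L(\rho)-q_L}{q_{L+1}-q_L}.$$

Set $J_L=H_L(1)$, $h_\infty=\psi$ and

$$h_L=2J_L\Big(1-\sqrt{1-H_L/J_L}\Big)=\frac{2H_L}{1+\sqrt{1-H_L/J_L}}.\tag{5.1}$$

We write $h_L(x,y)$ for $h_L(\langle x,y\rangle)$. The distance $d_\kappa$ is a positive multiple of $1-h_L/(2J_L)$, so it may be replaced by $-h_L$ in (2.3). Finally, let

$$G_L=\sum_kp_k\iint h_L\,d(F_k-F)\,d(F_k-F).$$

### 5.1 Lemmas

**Lemma 5.1.**

(a) *$J_L\sim\gamma L$ for $\Theta_L$, and $J_L\sim\beta L$ for $f_L$. In both cases $h_L\to\psi$ on $[-1,1)$, where $\psi$ is continuous and $\psi\circ f=\psi+1$.*

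(b) *Uniformly in $1\le L\le\infty$, we have $|h_L|\le C$ on $[-1,q_1]$ and $h_L(\rho)\asymp\min\{(1-\rho)^{-\beta},L\}$ on $[q_1,1)$.*

(c) *$h_L(\rho)=\sum_{j\ge1}\pi_{L,j}\rho^j$ with $\pi_{L,j}\ge0$. This holds on $[-1,1]$ for finite $L$, and on $(-1,1)$ for $L=\infty$.*

*Proof.* **Step 1: orbits.** By C1, $f'<1$ and $f(\rho)>\rho$ on $[0,1)$. In particular $a_0>0$.

Fix $\rho\in[0,1)$ and put $t_l=1-f_l(\rho)$. Then $t_l\downarrow0$ and $t_l-t_{l+1}\sim c_0t_l^{1+\beta}/(1+\beta)$. It follows that $t_{l+1}^{-\beta}-t_l^{-\beta}\to c_0/\gamma$, and hence

$$t_l^\beta\sim\frac{\gamma}{c_0l},\qquad t_l-t_{l+1}\sim\frac{t_l}{\beta l},\qquad1-f'(f_l(\rho))\sim\frac\gamma l.\tag{5.2}$$

Since $0\le\Theta_l(\rho)\le l+1$, (2.1) gives $\Theta_{l+1}-\Theta_l=1-\gamma\Theta_l/l+o(1)$. Thus $z_l=\Theta_l-l/(1+\gamma)$ satisfies $z_{l+1}=(1-\gamma/l)z_l+o(1)$. So $z_l=o(l)$ and

$$\Theta_{l+1}(\rho)-\Theta_l(\rho)\to1/(1+\gamma).\tag{5.3}$$

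Together with $\Theta_L(1)=L+1$, these relations give the asymptotics of $J_L$.

**Step 2: uniform bounds.** Solving (2.1) gives

$$\Theta_L(\rho)=\sum_{l=0}^Lf_l(\rho)\prod_{j=l}^{L-1}f'(f_j(\rho)).\tag{5.4}$$

Consequently, for $0\le\rho<1$ and $k\ge1$,

$$0\le\Theta_{L+k}(\rho)-\Theta_L(f_k(\rho))\le k\prod_{j=k}^{L+k-1}f'(f_j(\rho)).\tag{5.5}$$

For both kernels, $H_L$ is a nonconstant power series with nonnegative coefficients and $H_L(0)=0$. We claim that

$$H_L(q_k)\asymp\min(k,L),\qquad k,L\ge1.\tag{5.6}$$

For $f_L$, this follows by summing $q_{l+1}-q_l\asymp l^{-1-1/\beta}$ over $L\le l<L+k$.

For $\Theta_L$, the upper bound follows from (5.5), $\Theta_{l+1}(0)-\Theta_l(0)\le1$ and $\Theta_L\le L+1$. At $\rho=0$, the product in (5.5) is at most $(k/L)^c$ by (5.2). By (5.3), for large $L$,

$$H_L(q_k)\ge k/2-(1+\gamma)k(k/L)^c.$$

This is at least $k/4$ when $k\le\delta L$, for a small fixed $\delta$. Monotonicity covers larger $k$ and the finitely many remaining $L$. This proves (5.6).

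Since $(1-\rho)^{-\beta}\asymp k$ on $[q_k,q_{k+1}]$, the bounds in (b) hold for $H_L$ on $[0,1)$.

**Step 3: convergence.** For $0\le\rho<1$, we have $H_L(f(\rho))-H_L(\rho)\to1$. For $f_L$ this follows from (5.2). For $\Theta_L$ it follows from (5.3) and (5.5) with $k=1$.

By (5.6), the $H_L$ are locally bounded in the complex unit disc. Montel's theorem gives subsequential limits. Any such limit $H$ has nonnegative coefficients and satisfies $H(0)=0$ and $H\circ f=H+1$.

We now use the classical uniqueness argument for convex solutions of Abel's equation [16]. For $0\le\rho\le q_1$, we have $H(\rho)=H(f_k(\rho))-H(q_k)$, so convexity gives

$$\frac{f_k(\rho)-q_k}{q_k-q_{k-1}}\le H(\rho)\le\frac{f_k(\rho)-q_k}{q_{k+1}-q_k}.$$

The ratio of the denominators tends to one. This determines $H$ on $[0,q_1]$, and hence on the disc. So both families converge locally uniformly to the same function $\psi$.

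Since $a_0>0$ and some odd coefficient is positive, $f$ maps $[-1,0]$ into $[-r_0,r_0]$ for some $r_0<1$. Uniformly on $[-1,0]$,

$$H_{L+1}(\rho)=(1+o(1))\{H_L(f(\rho))-H_L(q_1)\}+o(1).$$

For $f_L$ this is immediate from (5.2). For $\Theta_L$, (5.4) gives $|\Theta_{L+1}(\rho)-\Theta_L(f(\rho))|\le f_L'(r_0)\to0$. Therefore $H_L\to\psi\circ f-1$ uniformly on $[-1,0]$.

The assertions pass from $H_L$ to $h_L$ by (5.1), because $J_L\to\infty$ and $1-\sqrt{1-z}$ has nonnegative coefficients. ∎

We next truncate the kernel. Put

$$\Lambda=L\quad\text{if }\alpha>2,\qquad\Lambda=\min\{L,\,n^{2/\alpha}(\log n)^{1/4}\}\quad\text{if }\alpha\le2.$$

Let $h=h_L$ if $\Lambda=L$, and $h=\min(h_L,\Lambda)$ otherwise. Its double centered version is

$$\bar h(x,y)=h(x,y)-\mathbb Eh(x,X)-\mathbb Eh(X,y)+\mathbb Eh(X_1,X_2).$$

Let $\mathcal T$ be the integral operator of $\bar h$ on $L^2(F)$. Write $D_{ij}=\bar h(X_i,X_j)$ for $i\ne j$, and

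$$\sigma^2=\mathbb ED_{12}^2,\qquad\mu=1+\int_1^\Lambda u^{-\alpha}du,\qquad\bar\sigma^2=1+\int_1^\Lambda u^{1-\alpha}du.$$

**Lemma 5.2.** *With probability tending to one, $h(X_i,X_j)=h_L(X_i,X_j)$ for all $i\ne j$. Moreover,*

$$|\bar h-h|\le C\mu,\qquad\sup_x\mathbb E\bar h(x,X)^2\le C\bar\sigma^2,$$

$$\mathbb E|D_{12}D_{23}D_{31}|\le C\mu\sigma^2,\qquad\mathbb E|D_{12}D_{23}D_{34}D_{41}|\le C\mu^2\sigma^2.\tag{5.7}$$

*If $\alpha\le2$ and $L\to\infty$, then $\sigma\asymp\bar\sigma$ and $\mu=o(\sigma)$.*

*Proof.* Since $1-\rho=\|x-y\|^2/2$, Lemma 5.1(b) and C2 give

$$\sup_xP(|h_L(x,X)|>u)\le Cu^{-\alpha},\qquad u\ge1.\tag{5.8}$$

A union bound proves the first assertion. As $|h|\le C\Lambda$, integrating (5.8) gives $\mathbb E|h(x,X)|\le C\mu$ and $\mathbb Eh(x,X)^2\le C\bar\sigma^2$. These imply the next two bounds.

By Schur's test, the operator with kernel $|\bar h|$ has norm at most $C\mu$. Its Hilbert–Schmidt norm is $\sigma$. Taking traces of its third and fourth powers gives (5.7).

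Now let $\alpha\le2$ and $L\to\infty$. The lower bounds in Lemma 5.1(b) and C2 give $P(h(X_1,X_2)\ge cu)\ge cu^{-\alpha}$ for $C\le u\le\Lambda$. Hence $\mathbb Eh(X_1,X_2)^2\asymp\bar\sigma^2$. Direct integration shows that $\mu=o(\bar\sigma)$, so $\sigma\asymp\bar\sigma$. ∎

Put $\xi_{ik}=1(Y_i=k)-p_k$ and $\eta_k(x)=\mathbb E(\xi_{1k}\mid X_1=x)$. Let $W_k$ be the second-order Hoeffding component of $\sum_{i\ne j}D_{ij}\xi_{ik}\xi_{jk}$. Then $\mathbb EW_k^2\le2n^2\sigma^2$. Under independence, $\eta_k=0$ and $W_k$ is the whole sum.

**Lemma 5.3.** *Let $A$ now be the U-centered version of $D$, and let $R_k=\sum_{i\ne j}A_{ij}\xi_{ik}\xi_{jk}$. With probability tending to one,*

$$T_{n,L}=\sum_kw_{nk}\frac{R_k}{\|A\|},\qquad\text{where }w_{nk}\xrightarrow{P}\frac1{p_k\sqrt{2(K-1)}}.$$

*Furthermore $\|A\|\le\|D\|$, $\|D-A\|=O_p(\sqrt n\,\sigma)$, and*

$$R_k=n(n-1)\langle\eta_k,\mathcal T\eta_k\rangle+W_k+O_p\big(n^{3/2}\|\mathcal T\eta_k\|+\sqrt n\,\sigma\big).\tag{5.9}$$

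*Proof.* The map (2.2) is the orthogonal projection onto arrays with zero row sums; compare [23]. Its kernel is the $n$-dimensional space of arrays $u_i+u_j$. The entries $D_{ij}$, $i<j$, are centered and uncorrelated, so $\mathbb E\|D-A\|^2=2n\sigma^2$.

Adding $u_i+u_j$ to the distances does not change (2.3). By Lemma 5.2, we may therefore replace them by $-A_{ij}$. The zero row sums turn the numerator into $\sum_kR_k/\{n(n_k-1)\}$. The first factor of $\hat\sigma_0^2$ is $(2+o_p(1))(K-1)/n^2$. This gives the formula for $T_{n,L}$.

Suppress the index $k$. By (2.2),

$$\sum_{i\ne j}(D_{ij}-A_{ij})\xi_i\xi_j=\frac2{n-2}\Big(\sum_iD_{i\cdot}\xi_i\sum_j\xi_j-\sum_iD_{i\cdot}\xi_i^2\Big)-\frac{D_{\cdot\cdot}\sum_{i\ne j}\xi_i\xi_j}{(n-1)(n-2)}.\tag{5.10}$$

Let $\zeta_i$ be any of $\xi_i,\xi_i^2,1$, and put $z(x)=\mathbb E(\zeta_1\mid X_1=x)$. The sum $\sum_iD_{i\cdot}\zeta_i$ has mean zero, and its Hoeffding decomposition shows that it is $O_p(n^{3/2}\|\mathcal Tz\|+n\sigma)$.

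Also $\|\mathcal Tz\|\le\sigma$ and $\sum_j\xi_j=O_p(\sqrt n)$. So (5.10) is $O_p(n\|\mathcal T\eta\|+\sqrt n\sigma)$. Finally, $\mathbb E(D_{12}\xi_1\xi_2\mid X_1,Y_1)=\xi_1\mathcal T\eta(X_1)$, and one more Hoeffding decomposition gives (5.9). ∎

**Lemma 5.4.** *On $\mathbb S^m$, let $e_L(\nu)$ be the eigenvalue of $h_L$ on harmonics of degree $\nu$. Assume $L<\infty$ or $\alpha>1$. Then $e_L(\nu)\ge0$. There is $c_1>0$ such that*

$$e_L(\nu)\ge cN^{2\beta-m}\qquad\text{whenever }1\le\nu\le N\text{ and }N^{2\beta}\le c_1L.$$

*Proof.* By the Funk–Hecke formula (see [1]), the eigenvalue of $\langle x,y\rangle^j$ in degree $\nu$ is

$$e_{j,\nu}=\frac{\Gamma(\frac{m+1}2)\,j!}{2^j\,(\frac{j-\nu}2)!\;\Gamma(\frac{j+\nu+m+1}2)}$$

if $j-\nu$ is even and nonnegative, and zero otherwise. Hence $e_L(\nu)=\sum_j\pi_{L,j}e_{j,\nu}\ge0$. Termwise integration is justified because $h_L(|\langle x,y\rangle|)$ is integrable.

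For $\nu\in\{0,1\}$ and $j$ of the same parity, Stirling's formula gives $e_{j,\nu}\asymp j^{-m/2}$. Also

$$\frac{e_{j,i}}{e_{j,i+2}}=1+\frac{2i+m+1}{j-i}.$$

The product of these ratios over $i<\nu$ of that parity is bounded when $j\ge\nu^2$. Thus $e_{j,\nu}\ge cj^{-m/2}$ whenever $j\ge\nu^2$ and $j-\nu$ is even.

Evaluating $h_L$ at $1-1/v$ shows that $\sum_{j\le v}\pi_{L,j}\le Cv^\beta$ for $v\ge2$, and hence for all $v>0$. The even and odd parts of $h_L$ are $\{h_L(\rho)\pm h_L(-\rho)\}/2$. By Lemma 5.1(b), both are at least $cv^\beta$ at $\rho=1-1/v$ when $v$ is large and $v^\beta\le L$.

At that point, the terms with $j\notin[\delta v,v/\delta]$ contribute at most

$$C(\delta v)^\beta+C\sum_{i\ge0}(2^{i+1}v/\delta)^\beta e^{-2^i/\delta}.$$

So, for a small fixed $\delta$, the coefficients of either parity in $[\delta v,v/\delta]$ sum to at least $cv^\beta$. Take $v=N^2/\delta$ and $c_1=\delta^\beta$. ∎

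### 5.2 Proof of Theorem 2.1

The assertions about $\psi$ and a fixed sample follow from Lemma 5.1 and the continuity of (2.3).

Suppose $\alpha>1$. By C2, the bound $|h_L|\le C\|x-y\|^{-2\beta}$ is integrable for $F\otimes F$. Since $F_k\le F/p_k$, we get $G_L\to G_\infty$. The stated limit follows from

$$\mathrm{gCor}(X,Y;d_\kappa)=\frac{G_L}{2J_L-\mathbb Eh_L(X_1,X_2)}.$$

Replace $\psi(\rho)$ by $\psi(t\rho)$ and let $t\uparrow1$. This gives

$$G_\infty=\sum_kp_k\sum_{j\ge1}\pi_{\infty,j}\Big\|\int x^{\otimes j}\,d(F_k-F)\Big\|^2.$$

The same argument shows that $\psi$ defines a positive semidefinite operator.

Choose an odd $j_0$ with $a_{j_0}>0$. Comparing coefficients in $\psi\circ f=\psi+1$ gives

$$\pi_{\infty,lj_0}\ge\pi_{\infty,i}\,a_{j_0}^l\,a_0^{i-l},\qquad i\ge l\ge1.$$

As $\psi$ is unbounded, $\pi_{\infty,i}>0$ for arbitrarily large $i$. Therefore $\pi_{\infty,lj_0}>0$ for all $l\ge1$.

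If $G_\infty=0$, the moment tensors of $F_k-F$ thus vanish for arbitrarily large even and odd orders. Taking traces and using $\|x\|=1$, all its moments vanish. Hence $F_k=F$. The converse is clear. ∎

### 5.3 Proof of Theorem 2.2

Put

$$B_{ij}=\frac1{\sqrt{K-1}}\sum_k\frac{\xi_{ik}\xi_{jk}}{p_k}=\frac{1(Y_i=Y_j)/p_{Y_i}-1}{\sqrt{K-1}}.$$

This is a bounded degenerate kernel of variance one. It has $K-1$ nonzero eigenvalues, each equal to $(K-1)^{-1/2}$.

**Case 1: one of the two stated conditions holds.** By Lemma 5.2, $\sigma^2\asymp\Lambda^{2-\alpha}$ if $\alpha<2$, and $\sigma^2\asymp\log\Lambda$ if $\alpha=2$. In both cases $\Lambda=o(n\sigma)$. Therefore

$$\mathbb ED_{12}^4\le C\Lambda^2\sigma^2=o(n^2\sigma^4),\quad\mathbb ED_{12}^2D_{13}^2\le C\sigma^4,\quad\mathbb E|D_{12}D_{23}D_{34}D_{41}|=o(\sigma^4).\tag{5.11}$$

The first two bounds give $\mathrm{Var}\|D\|^2=o(n^4\sigma^4)$, so $\|A\|/(n\sigma)\to1$ in probability. By Lemma 5.3,

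$$T_{n,L}=\frac{\sqrt2}{n\sigma}\sum_{i<j}D_{ij}B_{ij}+o_p(1).\tag{5.12}$$

We use de Jong [6, Proposition 3.2]. It states that a sum $\sum_{i<j}V_{ij}$ of degenerate kernels of independent variables, divided by its standard deviation $v$, tends to $\mathcal N(0,1)$ if the sums over distinct indices of

$$\mathbb EV_{ij}^4,\qquad\mathbb EV_{ij}^2V_{ik}^2,\qquad\mathbb EV_{ij}V_{jk}V_{kl}V_{li}$$

are all $o(v^4)$. For $V_{ij}=D_{ij}B_{ij}$ we have $v^2=\binom n2\sigma^2$, and (5.11) verifies the conditions.

**Case 2: $L$ is a finite constant, or $\alpha>2$ and $L\to\infty$.** Here $\bar h$ converges in $L^2(F\otimes F)$ to the double centered version $\bar h_*$ of $h_L$ or of $\psi$, respectively. In the second case this is dominated convergence.

The limit is nonzero. For $\psi$, the kernel is essentially unbounded and the centering terms are bounded. For finite $L$, $\bar h_*=0$ would imply by continuity that $h_L(x,y)=u(x)+u(y)$ on the support of $F$. Setting $x=y$ would force $h_L(x,y)\equiv h_L(1)$ there. This is impossible, because the support is infinite and $h_L(\rho)<h_L(1)$ for $|\rho|<1$.

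Replacing $\bar h$ by $\bar h_*$ changes $W_k/n$ and $\|D\|/n$ by $o_p(1)$. The law of large numbers for U-statistics gives $\|A\|/(n\sigma)\to1$, so (5.12) holds.

For a fixed square-integrable degenerate kernel with eigenvalues $\theta_i$, the sum over $i\ne j$ divided by $n$ tends to $\sum_i\theta_i(Z_i^2-1)$, with independent standard normal $Z_i$ [21, Section 5.5.2]. Applying this to $\bar h_*B$ gives (2.5), with the eigenvalues of $\bar h_*$. That law has a positive fourth cumulant, so it is not normal.

**Case 3: $\alpha<2$ and $L\ge cu$, where $u=n^{2/\alpha}$.** We rule out normality through moments, as [8] does for self-normalized sums. Lemma 5.2 gives

$$cu\le n\sigma\le Cu(\log n)^{1/4},\qquad\mu/\sigma\le Cn^{-c}.\tag{5.13}$$

In particular, $n\mu$ and $\sqrt n\sigma$ are $o(u)$.

Write $h_{ij}=h(X_i,X_j)$. For fixed $t\ge1$, (5.8) gives

$$P\big(\max_{i\ne j}|h_{ij}|>tu\big)\le Ct^{-\alpha},\qquad\mathbb E\sum_{i\ne j}\min(|h_{ij}|,tu)^2\le Ct^{2-\alpha}u^2.$$

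Hence $\|D\|=O_p(u)$.

Next, let $N_\delta$ count the pairs with $\|X_i-X_j\|^{-2\beta}\ge\delta u$. By C2, $\mathbb EN_\delta\asymp\delta^{-\alpha}$ and $\mathrm{Var}N_\delta\le\mathbb EN_\delta+o(1)$. So $\limsup_nP(N_\delta=0)\le C\delta^\alpha$. For small $\delta$, each counted pair has $D_{ij}\ge c\delta u-C\mu$. Thus $\max D_{ij}/u$ is bounded away from zero in probability.

Put $c_{ij}=\sqrt2D_{ij}/\|D\|$, with $c_{ij}=0$ on the asymptotically negligible event $D=0$. Off that event, $\sum_{i<j}c_{ij}^2=1$. Three facts follow.

- The largest $c_{ij}$ is bounded away from zero in probability.
- Since $D_{ij}\ge-C\mu$, we have $\min c_{ij}\ge-o_p(1)$.
- By (5.7) and (5.13), the sums $Q_3=\sum c_{ij}c_{jk}c_{ki}$ and $Q_4=\sum c_{ij}c_{jk}c_{kl}c_{li}$ over distinct indices tend to zero in probability. They are bounded because $\sum c_{ij}^2$ is, so their expectations also tend to zero.

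Lemma 5.3 gives $T_{n,L}=S_n+o_p(1)$, where $S_n=\sum_{i<j}c_{ij}B_{ij}$. Here we use that $W_k/\|D\|$ has conditional second moment at most $2$.

Given the $X_i$, the variable $S_n$ has degree two in the independent labels. For such functions, $\|S_n\|_6\le C\|S_n\|_2$, with $C$ depending only on $\min_kp_k$ [19, Theorem 10.21]. So $\sup_n\mathbb ES_n^6<\infty$. A standard normal limit would therefore force $\mathbb ES_n^3\to0$ and $\mathbb ES_n^4\to3$.

Expanding the cube gives

$$\mathbb E(S_n^3\mid X_1,\dots,X_n)=\frac{\sum_kp_k^{-1}-3K+2}{(K-1)^{3/2}}\sum_{i<j}c_{ij}^3+\frac{Q_3}{\sqrt{K-1}}.$$

We have $\sum_{i<j}c_{ij}^3\ge(\max c_{ij})^3-o_p(1)$. Also $\sum_kp_k^{-1}\ge K^2$, with equality only for equal probabilities. Hence $\liminf\mathbb ES_n^3>0$, unless $K=2$ and $p_1=p_2$.

In that remaining case, $B_{ij}=s_is_j$ for independent uniform signs $s_i$. Then, on $D\ne0$,

$$\mathbb E(S_n^4\mid X_1,\dots,X_n)=3-2\sum_{i<j}c_{ij}^4+3Q_4.$$

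So $\limsup\mathbb ES_n^4<3$. Either way, there is no standard normal limit.

Every depth sequence outside Case 1 has a subsequence in Case 2 or Case 3. This proves the theorem. ∎

### 5.4 Proof of Theorem 2.3

Assume $\alpha>1$ or $\Lambda=L$. Let $\mathcal T_L$ be the operator of the double centered, untruncated kernel $h_L$. It is positive semidefinite. Since $\eta_k\,dF=p_k\,d(F_k-F)$,

$$G_L=\sum_k\langle\eta_k,\mathcal T_L\eta_k\rangle/p_k.$$

Put $\delta_n=\|\mathcal T-\mathcal T_L\|$. This is zero without truncation. Otherwise Schur's test and (5.8) give $\delta_n\le C\Lambda^{1-\alpha}$. We claim that

$$nG_L/\bar\sigma\to\infty\ \text{ and }\ \delta_n=o(G_L)\quad\Longrightarrow\quad T_{n,L}\xrightarrow{P}\infty.\tag{5.14}$$

Positivity gives $\|\mathcal T\eta_k\|\le\{(\sigma+\delta_n)G_L\}^{1/2}+\delta_n$. So (5.9) becomes

$$R_k=n^2\{\langle\eta_k,\mathcal T_L\eta_k\rangle+o_p(G_L)\}.$$

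Since $\|A\|=O_p(n\bar\sigma)$, Lemma 5.3 proves (5.14). The argument also applies to laws that vary with $n$, provided the $p_k$ and the constants in C2 stay fixed.

For a fixed alternative with $\alpha>1$, Theorem 2.1 gives $G_L\to G_\infty>0$. Also $\delta_n\to0$, and $\bar\sigma=o(n)$ by the definition of $\Lambda$. Now apply (5.14). ∎

### 5.5 Proof of Theorem 2.4

**Upper bounds.** By Remark 2.1, C2 holds uniformly over $\mathcal A_\tau(\varepsilon)$. In each part, take $N=cr_n^{-1/\tau}$ with $c$ small enough that $N^{2\beta}\le c_1L$. In the three parts, respectively,

$$\bar\sigma\asymp N^{2\beta-m/2},\qquad\bar\sigma\asymp\sqrt{\log n},\qquad\bar\sigma\asymp1.$$

In every case, therefore, $nN^{2\beta-m}r_n^2\asymp\bar\sigma$.

Each $g_k$ has mean zero, and its components of degree above $N$ have total squared norm at most $M^2N^{-2\tau}$. By Lemma 5.4,

$$G_L\ge cN^{2\beta-m}\big(\varepsilon_n^2-M^2N^{-2\tau}\big).$$

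Thus $nG_L/\bar\sigma\to\infty$ when $\varepsilon_n/r_n\to\infty$. For large $n$, truncation occurs only in part 2, where $\delta_n\le C/n=o(G_L)$. The three rates follow from (5.14).

**Lower bound in part 3.** We use Ingster's family of perturbations [12]. For large $N$, choose $I\asymp N^m$ rotations $b_1,\dots,b_I$ of a smooth function with mean zero, supported in disjoint caps of radius $1/N$. Choose the function so that $\|b_i\|_2^2\asymp N^{-m}$ and its derivatives of each order $j\ge0$ are $O(N^j)$.

For signs $s_i$, put $g=\sum_is_ib_i$. Then $\|g\|_\infty\le C$ and $\|g\|_2\asymp1$. Also $\|g\|_{H^\tau}\le CN^\tau$. For even integers $\tau$ this follows by applying the Laplacian, and for other $\tau$ by Hölder's inequality.

Take $F=\omega$, $g_1=tg/p_1$, $g_2=-tg/p_2$ and $g_k=0$ for $k>2$. Choose $N=(c/\varepsilon_n)^{1/\tau}$ with $c$ small, and choose $t\asymp\varepsilon_n$ so that $\sum_kp_k\|g_k\|_2^2=\varepsilon_n^2$. For large $n$, these laws belong to $\mathcal A_\tau(\varepsilon_n)$.

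Since $|h_L|\le C\|x-y\|^{-2\beta}$, the average of $G_L$ over the signs is at most

$$Ct^2\sum_i\iint\frac{|b_i(x)b_i(y)|}{\|x-y\|^{2\beta}}\,d\omega\,d\omega\le C\varepsilon_n^2N^{2\beta-m}=o(1/n).$$

Fix signs for which $G_L$ is at most its average.

There is no truncation here. Case 2 of Section 5.3, applied along subsequences, gives $\sigma\asymp1$ and $\|A\|/(n\sigma)\to1$ in probability for every depth sequence. Also $\|\mathcal T\eta_k\|^2\le\sigma G_L=o(1/n)$. By (5.9), $R_k=W_k+o_p(n)$.

Since $\|\eta_k\|_\infty\le Ct$, we can couple each $Y_i$ to a label $Y_i^0$ that has law $(p_k)$, is independent of $X_i$, and satisfies $P(Y_i\ne Y_i^0\mid X_i)\le Ct$. Define $W_k^0$ from these labels. Hoeffding projection is a contraction in $L^2$, so

$$\mathbb E(W_k-W_k^0)^2\le Cn^2\sigma^2t=o(n^2).$$

Lemma 5.3 now gives $T_{n,L}-T_{n,L}^0\to0$ in probability. ∎

The same family gives Ingster's bound for arbitrary tests and any $m$. Under the null, the likelihood ratio averaged over the signs has second moment at most

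$$\cosh(Cnt^2/I)^I\le\exp(Cn^2t^4/I).$$

This tends to one when $\varepsilon_n=o(n^{-2\tau/(4\tau+m)})$. In that range, no test has worst-case power asymptotically above its size.
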